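\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\qed}{\hspace*{\fill}$\Box$\medskip}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theo}{Theorem}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Generalized rank-constrained matrix approximations in all unitarily invariant norms: solution lists of optimal size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimizer of $\|A-BXC\|$ over matrices $X$ of rank at most $k$ is known explicitly for the Frobenius norm, but it changes with the norm. We construct one list of $(2k)^{O(1/\sqrt\eps)}$ matrices of rank at most $k$ that contains a $(1+\eps)$-optimal solution for every unitarily invariant norm. This size does not depend on the dimensions, and its exponent is sharp up to an absolute constant. For fixed $k$ and $\eps$, the number of operations is a polynomial in the dimensions of absolutely bounded degree. For a single Schatten or Ky Fan norm it is quasi-polynomial in $1/\eps$.
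\\[\baselineskip]
2020 Mathematics Subject Classification: 15A18, 15A60, 65F55.
\end{abstract}

\section{Introduction}

Write $\cR(p,q,k)$ for the set of matrices in $\C^{p\times q}$ of rank at most $k$, where $k\ge1$. For $E\in\C^{m\times n}$ let $\sigma_1(E)\ge\sigma_2(E)\ge\cdots$ be the singular values, continued by zeros. Let $E_k$ be a singular value decomposition (SVD) of $E$ truncated after $k$ terms, and let $E^\dagger$ be the Moore--Penrose inverse. Put $P_{E,L}=EE^\dagger$ and $P_{E,R}=E^\dagger E$. The Frobenius and spectral norms are $\|E\|_F$ and $\|E\|_2$. The Schatten $r$-norm is $(\sum_i\sigma_i(E)^r)^{1/r}$, and the Ky Fan $j$-norm is
$$K_E(j):=\sigma_1(E)+\dots+\sigma_j(E).$$
We use two standard facts \cite{Bha}. By Weyl's inequality, $\sigma_{i+k}(E)\le\sigma_i(E')$ if $\rank(E-E')\le k$. By Ky Fan's theorem, if $K_{E'}(j)\le cK_E(j)$ for all $j$, then $\|E'\|\le c\|E\|$ in every unitarily invariant norm.

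Given $A\in\C^{m\times n}$, $B\in\C^{m\times p}$ and $C\in\C^{q\times n}$, consider
\begin{equation}\label{prob}
\min_{X\in\cR(p,q,k)}\|A-BXC\|.
\end{equation}
If $B$ and $C$ are identity matrices, then $A_k$ is a solution for the Frobenius norm \cite{EY} and, by Mirsky's theorem \cite{Mir}, for all unitarily invariant norms. For general $B$ and $C$, Sondermann \cite{Son} and Friedland and Torokhti \cite{FT} solved the Frobenius case by
\begin{equation}\label{ft}
X_0=B^\dagger(P_{B,L}AP_{C,R})_kC^\dagger .
\end{equation}
Later work on this case includes \cite{CL,LL,NP}; the paper \cite{CL} also corrects the minimal norm assertion of \cite{FT}. The spectral norm was treated by Sou and Rantzer \cite{SR}, and a fast algorithm for $C=I$ is given in \cite{KW}. Yu and Schuurmans \cite{YS} cover all unitarily invariant norms under structural assumptions on the data. Wang, Li and Lim \cite{WLL} recently showed that Mirsky's theorem fails for (\ref{prob}): different norms have different minimizers. They also propose an iterative method for one prescribed norm at a time.

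We determine what replaces Mirsky's theorem for arbitrary data, without relaxing the rank. Call a finite set $\cL\subset\cR(p,q,k)$ an \emph{$\eps$-list} for $(A,B,C,k)$ if
$$\min_{X\in\cL}\|A-BXC\|\le(1+\eps)\min_{X\in\cR(p,q,k)}\|A-BXC\|$$
for every unitarily invariant norm. We show that the worst-case size of a smallest $\eps$-list is $(2k)^{\Theta(1/\sqrt\eps)}$, and we compute a list of that size.

An $\eps$-list is an approximate Pareto set, in the sense of Papadimitriou and Yannakakis \cite{PY}, for the Ky Fan norms. Analogous ``portfolios'' for vector norms in combinatorial optimization are studied in \cite{GMS}. Polynomial system solvers have been applied to other low rank problems, for instance in \cite{RSW}. Our rational approximations are of the type introduced by Newman \cite{New}; see also \cite{GT}. We quote two further results.

\begin{itemize}
\item[(B)] (Bronshtein \cite{Bro}.) The concave $1$-Lipschitz functions $[0,1]\to[0,1]$ can be covered by $e^{O(1/\sqrt\eps)}$ balls of radius $\eps$ in the uniform norm.
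\item[(GP)] (Grigoriev and Pasechnik \cite{GP}, extending Barvinok \cite{Bar}.) Given $M$ real polynomial equations of degree at most two in $N$ unknowns, one can find a real solution, or decide that there is none, in $(2N)^{O(M)}$ operations.
\end{itemize}

An \emph{operation} is an exact arithmetic operation, comparison or evaluation of an elementary function on real numbers. We also allow the real roots of a univariate polynomial to be extracted at a cost polynomial in its degree. In this model the SVD and formula (\ref{ft}) have polynomial cost. We make no claim about bit complexity.

\section{Main Result}

Throughout, $\kappa:=\log(2k/\eps)$.

\begin{theo}\label{main}
Let $A\in\C^{m\times n}$, $B\in\C^{m\times p}$, $C\in\C^{q\times n}$, $k\ge1$ and $0<\eps\le1/2$.
\begin{itemize}
\item[(a)] There is an $\eps$-list that contains $X_0$ and has at most $(2k)^{O(1/\sqrt\eps)}$ elements. It can be computed in
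$$\exp\big(O(k^2\kappa^4/\sqrt\eps)\big)\,(m+n+p+q)^{O(1)}$$
operations.
\item[(b)] For a given Ky Fan norm, or a given Schatten $r$-norm with $1\le r<\infty$, a matrix $X\in\cR(p,q,k)$ whose error is at most $1+\eps$ times the minimum (\ref{prob}) can be computed in
$$\exp\big(O(k^2\kappa^3)\big)\,(m+n+p+q)^{O(1)}$$
operations.
\end{itemize}
The implied constants are absolute, except that the one in $O(k^2\kappa^3)$ depends on $r$.
\end{theo}

\noindent\textbf{Proof of Theorem \ref{main}.}
Step 1 shows that only the first $O(k/\eps)$ Ky Fan norms matter. Step 2 is the central one. Once the components of the factors of $BXC$ along the leading singular vectors of $A$ are fixed, the other components can be chosen by a convex problem. This confines the factors to a few small subspaces. Steps 3 and 4 search these subspaces, and Step 5 shortens the resulting list.

It suffices to obtain the factor $1+O(\eps)$. We may assume that $\eps=h^{-2}$, where $h\ge4$ is a power of two. Let $J$ be the power of two with $4kh^2\le J<8kh^2$.

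\step{Step 1. Preliminary reductions.}
The products $Y=BXC$ with $X\in\cR(p,q,k)$ are exactly the matrices $UV^*$, where $U$ has $k$ columns in $\ran B$ and $V$ has $k$ columns in $\ran C^*$. From such a $Y$ we recover $X=B^\dagger YC^\dagger$. Call $E=A-UV^*$ a \emph{residual}. Put $E_0=A-BX_0C$ and $\omega=\|E_0\|_2$. If $\omega=0$ there is nothing to prove.

With $A'=P_{B,L}AP_{C,R}$, every residual $E=A-Y$ satisfies
$$E_0=E-(A'-Y)+(A'-A'_k),\qquad A'-Y=P_{B,L}EP_{C,R}.$$
Since $\|A'-A'_k\|_2\le\|A'-Y\|_2$, we get $\omega\le3\|E\|_2$. Rescale $A$ so that $2J\omega\le1\le3J\omega$ and $1$ is not a singular value of $A$. Then all residuals satisfy
\begin{equation}\label{low}
K_E(1)\ge\omega/3\ge1/(9J).
\end{equation}
Call a residual \emph{admissible} if $\|E\|_2\le1$. In particular, $E_0$ is admissible.

For $j\ge a\ge4k$ put
$$\alpha_E(j)=\sum_{a<i\le j}\big(\sigma_i(E)-\sigma_{i+k}(A)\big),\qquad
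\beta(j)=\sum_{a<i\le j}\big(\sigma_{i-k}(A)-\sigma_{i+k}(A)\big).$$
By Weyl's inequality, each term of $\alpha_E$ lies between $0$ and the corresponding term of $\beta$. The sum $\beta$ telescopes, so for every residual $E$
\begin{equation}\label{beta}
\beta(j)\le2k\sigma_{a-k+1}(A)\le2k\sigma_{a-2k+1}(E)\le\frac{4k}{a}K_E(a).
\end{equation}
Taking $a=J$ gives, for any residuals $E$ and $E'$,
\begin{equation}\label{tail}
K_{E'}(j)-K_E(j)\le K_{E'}(J)-K_E(J)+\eps K_E(J)\qquad(j\ge J).
\end{equation}
Write $E'\preceq E$ if $K_{E'}(j)\le(1+O(\eps))K_E(j)$ for $j\le J$, with an absolute constant. By (\ref{tail}) and Ky Fan's theorem, this implies $\|E'\|\le(1+O(\eps))\|E\|$ in every unitarily invariant norm.

Let $\cW$ be the linear space of the matrices $W=\diag(U,V)\in\C^{(m+n)\times2k}$ with $U,V$ as above. Put
$$\wh E=\begin{bmatrix}0&E\\E^*&0\end{bmatrix},\qquad S=\begin{bmatrix}0&I_k\\I_k&0\end{bmatrix}.$$
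The positive eigenvalues of $\wh E$ are the positive singular values of $E$, and $\wh E=\wh A-WSW^*$ for $E=A-UV^*$. Let $n_+$ and $n_-$ count positive and negative eigenvalues. For invertible Hermitian $N$, the two Schur complements of $\left[\begin{smallmatrix}N&W\\W^*&-S\end{smallmatrix}\right]$ give, by Haynsworth's inertia formula,
\begin{equation}\label{inertia}
n_-(N+WSW^*)=n_-(N)+n_+(S+W^*N^{-1}W)-k .
\end{equation}

\step{Step 2. Reduction to small subspaces.}
Say that a pair of subspaces $\cU\subseteq\ran B$, $\cV\subseteq\ran C^*$ \emph{carries} the residuals $A-UV^*$ with $\ran U\subseteq\cU$ and $\ran V\subseteq\cV$. We prove the following.

\begin{quote}
$(*)$ There are $e^{O(k^2\kappa^3)}$ pairs of subspaces of dimension $O(Jk^2)$, computable within the bound in (b), such that for every residual $E$ one of them carries an admissible residual $E'\preceq E$.
\end{quote}

As one pair take the ranges of $BX_0C$ and its adjoint. If $\|E\|_2\ge J\omega$, then $K_{E_0}(j)\le J\omega\le K_E(j)$ for $j\le J$, so $E'=E_0$ will do. Now suppose that $\|E\|_2<J\omega$, and let $W\in\cW$ represent $E$.

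Let $u_i,v_i$ be the singular vectors of $A$. Let $H$ be the orthogonal projection onto the span of $(u_i,0)$ and $(0,v_i)$ for $i\le\min(J+k,\rank A)$, and let $T=I-H$. Both are block diagonal and commute with $\wh A$. The eigenvalues $x$ of $\wh A$ on $\ran T$ lie in $[-s,s]$, where $s=\sigma_{J+k+1}(A)+\eps\omega/J$. Denote the corresponding spectral projections by $T_x$, so that $\sum_xT_x=T$. For each $i\le J$ choose $\gamma_i$ outside the spectrum of $\wh A$ with
$$1+3\eps\le\frac{\gamma_i}{\sigma_i(E)+\eps\omega/J}\le1+4\eps .$$
By Weyl's inequality, $\gamma_i\ge(1+\eps)s$. Thus $\varphi_i(x)=\gamma_i/(\gamma_i-x)$ lies between $1/2$ and $2/\eps$ on $[-s,s]$. Put $G_i(Z)=\sum_x\varphi_i(x)Z^*T_xZ$.

We claim that it suffices to find $W'\in\cW$, with its columns in one of our pairs, such that
\begin{equation}\label{goal}
HW'=HW,\qquad G_i(W')\le(1+\eps)G_i(W)\quad(i\le J),
\end{equation}
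in the positive semidefinite order. Indeed, let $E'$ be the residual represented by $W'$. Put $N=\gamma_iI-\wh A$ and $N_1=HN+(1+\eps)^{-1}TN$. These matrices have the same inertia, and $N_1\ge N-2\eps\gamma_iI$. By (\ref{goal}), $W'^*N^{-1}W'\le W^*N_1^{-1}W$. Hence (\ref{inertia}) gives
$$n_-(\gamma_iI-\wh{E'})\le n_-(N_1+WSW^*)\le n_-\big((1-2\eps)\gamma_iI-\wh E\big)\le i-1,$$
because $(1-2\eps)(1+3\eps)\ge1$. So $\sigma_i(E')\le\gamma_i\le(1+4\eps)(\sigma_i(E)+\eps\omega/J)$ for $i\le J$. It follows that $\|E'\|_2\le2J\omega\le1$ and, by (\ref{low}), that $E'\preceq E$.

With the $\gamma_i$ fixed, (\ref{goal}) is unchanged when $W$ and $W'$ are multiplied on the right by the same invertible matrix $\diag(\Gamma_1,\Gamma_2)$ with $k\times k$ blocks. Column spaces are unchanged as well. In solving (\ref{goal}) we may therefore assume that $D=W^*TW$ is a diagonal projection.

Let $\eta=\eps/(8k)$ and consider
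$$\sum_{i\le J}\tr\Lambda_i\big(G_i(Z)-G_i(W)\big)+\eta\|TZ\|_F^2 .$$
Here $Z$ ranges over the affine space $\mathcal Z=\{Z\in\cW:HZ=HW\}$, and the $\Lambda_i$ are positive semidefinite with $\sum_i\tr\Lambda_i=1$. This function is convex and uniformly coercive in $Z$. It is affine in $(\Lambda_i)$, which ranges over a compact convex set. By the minimax theorem it has a saddle point $(Z_*,(\Lambda_i))$. Comparison with $Z=W$ shows that the saddle value is at most $2k\eta$. Therefore
\begin{equation}\label{saddle}
G_i(Z_*)\le G_i(W)+\tfrac\eps4I\qquad(i\le J).
\end{equation}
Moreover, $Z_*$ minimizes on $\mathcal Z$ the Hermitian form
$$Q_\Psi(Z)=\sum_x\tr\big(\Psi(x)Z^*T_xZ\big),\qquad\Psi(x)=\eta I+\sum_i\varphi_i(x)\Lambda_i .$$
In particular $\eta\|TZ_*\|_F^2\le Q_\Psi(Z_*)\le Q_\Psi(W)\le6k/\eps$, so $\|TZ_*\|_F=O(k/\eps)$.

The function $\Psi$ depends on $E$. We approximate it from a finite set that does not. Let $\theta=c\eps^8/k^4$, with a small absolute constant $c>0$. For $x_0\in[-s,s]$ put $\rho=((1+\eps)s-x_0)/2$. On the complex disc $|x-x_0|\le\rho$ we have $|\varphi_i(x)|\le4/\eps$. Hence the Taylor coefficients of $\Psi$ in the variable $(x-x_0)/\rho$ are Hermitian $2k\times2k$ matrices of norm $O(1/\eps)$. Divide $[-s,s]$ into $O(\kappa)$ intervals, each contained in a set $|x-x_0|\le\rho/2$. On each interval, truncate the series at degree $O(\kappa)$ and round the coefficients to a grid of mesh $(\eps/k)^{O(1)}$. This gives a fixed set of $e^{O(k^2\kappa^3)}$ Hermitian piecewise polynomials, one of which, $\Psi'$, satisfies
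$$\|\Psi'(x)-\Psi(x)\|_2\le\theta\eta\qquad(|x|\le s).$$
Then $(1-\theta)Q_\Psi\le Q_{\Psi'}\le(1+\theta)Q_\Psi$. Let $Z'$ minimize $Q_{\Psi'}$ on $\mathcal Z$. Since $H(Z'-Z_*)=0$ and $Z_*$ minimizes $Q_\Psi$,
$$\eta\|Z'-Z_*\|_F^2\le Q_\Psi(Z'-Z_*)=Q_\Psi(Z')-Q_\Psi(Z_*)\le4\theta Q_\Psi(Z_*).$$
Thus $\|Z'-Z_*\|_F=O(\sqrt\theta\,k/\eps)$, and $\|G_i(Z')-G_i(Z_*)\|_2=O(\sqrt\theta\,k^2/\eps^3)$. The last quantity is at most $\eps/4$ if $c$ is small.

Put $W'=Z'D+W(I-D)$. Then $HW'=HW$. Using $TW(I-D)=0$, $G_i(W)\ge D/2$ and (\ref{saddle}), we obtain
$$G_i(W')=DG_i(Z')D\le G_i(W)+\tfrac\eps2D\le(1+\eps)G_i(W).$$
This is (\ref{goal}).

It remains to define the pairs. Take any $\Psi'$ in our finite set that is positive definite at all the eigenvalues $x$. The form $Q_{\Psi'}$ is positive definite on $\cW_0=\{Z\in\cW:HZ=0\}$. So $Z\mapsto HZ$ is injective on the $Q_{\Psi'}$-orthogonal complement $\cW_1$ of $\cW_0$ in $\cW$, and $\dim\cW_1\le2k(J+k)$. Let $\cU\oplus\cV$ be spanned by the columns of the members of $\cW_1$ and by $\ran H\cap(\ran B\oplus\ran C^*)$. This space has dimension $O(Jk^2)$, and it is computed from $\Psi'$ and the data by linear algebra. For the $\Psi'$ chosen above we have $Z'\in\cW_1$, so the space contains the columns of $W'$. This proves $(*)$.

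\step{Step 3. A test with few quadratic equations.}
Fix $r\ge1$ and put $F_t(E)=\sum_i(\sigma_i(E)-t)_+^r$ for $t\in[0,1]$, where $x_+=\max(x,0)$. Let $0<\delta<1$ with $\log(1/\delta)=O(\kappa)$. Suppose we are given a pair from $(*)$ and numbers $(t_l,b_l)$, $l=1,\dots,d$, with $d\le(k/\eps)^{O(1)}$. We construct a \emph{test} with two properties:
\begin{itemize}
\item any output is an admissible residual with $F_{t_l}\le b_l+\delta$ for all $l$;
\item there is an output whenever the pair carries an admissible residual with $F_{t_l}\le b_l$ for all $l$.
\end{itemize}
Its cost will be $e^{O(k^2d\kappa^3)}$ times a polynomial in the dimensions.

First, for $0<\xi<1/2$ we construct a function $R(x)=\operatorname{Re}\sum_\nu c_\nu(z_\nu-x)^{-1}$, with $O(\log^2(1/\xi))$ terms and nonreal $z_\nu$, such that $x_+^r-R(x)$ has total variation $O(\xi)$ on $[-2,2]$. For $x\ne0$ in this interval, Cauchy's formula gives
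$$\frac{d}{dx}x_+^r=\frac1{2\pi\mathrm i}\oint\frac{z^r\,dz}{(z-x)^2}$$
along the triangle with vertices $-4\mathrm i,4,4\mathrm i$. For imaginary $z$ we have $\int_{\mathbb R}|z-x|^{-2}dx=\pi/|z|$. So the part $|z|\le\xi$ of the contour contributes at most $\xi$ in $L^1[-2,2]$. Cut the rest into $O(\log(1/\xi))$ segments, each no longer than a quarter of its distance from $(-\infty,2]$. The integrand is analytic and $O(\xi^{-2})$ on the disc centred at the midpoint of a segment with radius twice its length. Hence Gauss quadrature with $O(\log(1/\xi))$ nodes has error $O(\xi^2)$ on each segment, uniformly in $x$. The nodes are interior to the segments, so they are nonreal. Integrating the quadrature sum in $x$ and taking the real part gives $R$.

Next let $E$ be admissible. Since $\rank(E-E_0)\le2k$, the numbers of eigenvalues of $\wh E$ and $\wh{E_0}$ above any level differ by at most $2k$. So for absolutely continuous $f$,
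\begin{equation}\label{var}
|\tr f(\wh E)-\tr f(\wh{E_0})|\le2k\int_{-1}^1|f'(x)|\,dx .
\end{equation}
Take $\xi$ to be a small multiple of $\delta/k$, and apply this to $f(x)=(x-t)_+^r-R(x-t)$. It shows that
$$\widetilde F_t(E):=F_t(E_0)+\tr R(\wh E-tI)-\tr R(\wh{E_0}-tI)$$
differs from $F_t(E)$ by at most $\delta/2$. It is therefore enough to solve
\begin{equation}\label{system}
\|E\|_2\le1,\qquad\widetilde F_{t_l}(E)\le b_l+\delta/2\quad(l\le d)
\end{equation}
among the residuals carried by the pair.

The unknowns are the $O(Jk^3)$ coordinates of $U$ and $V$ in bases of $\cU$ and $\cV$. For each of the $O(d\kappa^2)$ points $z=z_\nu+t_l$, add unknown $2k\times2k$ matrices $\Phi_z,\Xi_z,\Theta_z$ and the equations
$$\Phi_z=S+W^*(zI-\wh A)^{-1}W,\qquad\Xi_z=W^*(zI-\wh A)^{-2}W,\qquad\Phi_z\Theta_z=I .$$
These are solvable for every $W$, because $zI-\wh A$ and $zI-\wh E$ are invertible. By the Woodbury formula,
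$$\tr(zI-\wh E)^{-1}=\tr(zI-\wh A)^{-1}-\tr\Theta_z\Xi_z .$$
Thus each inequality for $\widetilde F_{t_l}$ becomes one quadratic equation after adding the square of a new unknown. Put $k'=k-n_-(I-\wh A)$, which is nonnegative since $\sigma_{k+1}(A)\le\omega<1$. By (\ref{inertia}), $\|E\|_2\le1$ holds if and only if
$$S+W^*(I-\wh A)^{-1}W=L_1L_1^*-L_2L_2^*$$
for some $L_1\in\C^{2k\times k'}$ and $L_2\in\C^{2k\times2k}$. Altogether, (\ref{system}) becomes a system of $O(k^2d\kappa^2)$ real quadratic equations in $(k/\eps)^{O(1)}$ unknowns. Applying (GP) completes the test.

\step{Step 4. The search.}
Fix a residual $E$ and let $E'$ be given by $(*)$.

For the Schatten $r$-norm take $d=1$, $t_1=0$ and $\delta=\eps(9J)^{-r}$. By (\ref{var}), $|F_0(E')-F_0(E_0)|\le2k$. Run the test on all pairs and all $b_1\in F_0(E_0)+\delta\mathbb Z$ within $2k+1$ of $F_0(E_0)$. By (\ref{low}), some output $E''$ has
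$$F_0(E'')\le F_0(E')+2\delta\le(1+2\eps)F_0(E').$$
Taking $E$ optimal shows that the best output proves (b) for this norm.

From now on let $r=1$ and $\delta=\eps/J^2$. Every matrix $Y$ satisfies $K_Y(j)\le jt+F_t(Y)$. Write $\sigma_i=\sigma_i(E')$. For $i\le j\le J$,
$$j\sigma_i+F_{\sigma_i}(E')-K_{E'}(j)=\sum_{i<l\le j}(\sigma_i-\sigma_l)\le(j-i)(\sigma_i-\sigma_j).$$
Round $\sigma_i$ up to $t\in\delta\mathbb Z\cap[0,1]$, and round $F_t(E')$ up to $b\in\delta\mathbb Z\cap[0,J]$. If $(t,b)$ is one of the constraints of a test, then any output $E''$ satisfies
\begin{equation}\label{tangent}
K_{E''}(j)\le K_{E'}(j)+(j-i)(\sigma_i-\sigma_j)+(J+2)\delta .
\end{equation}
By (\ref{low}), the last term is $O(\eps)K_{E'}(j)$. Taking $i=j$, we see that the tests with $d=1$ on this grid prove (b) for the Ky Fan $j$-norm with $j\le J$. For $j>J$ use the index $J$ and (\ref{tail}).

For (a), select indices as follows, beginning with $1$. Having selected $i$, stop if $\sigma_i\le\eps\sigma_1/J$. Otherwise select the first $j\in(i,J]$, if there is one, with $j>(1+1/h)i$ or $\sigma_i>(1+1/h)\sigma_j$. This selects $O(h\kappa)$ indices. If $j\le J$ and $i$ is the last selected index not exceeding $j$, then
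$$(j-i)(\sigma_i-\sigma_j)\le\max\{\eps\sigma_1,\ i\sigma_j/h^2\}\le\eps K_{E'}(j).$$
By (\ref{tangent}), the test formed from the selected indices, on the pair carrying $E'$, outputs some $E''\preceq E'$.

Now run, on all pairs, all $e^{O(h\kappa^2)}$ tests with $O(h\kappa)$ constraints on the grid. The total cost is within the bound in (a). The outputs are admissible, and for every residual $E$ one of them satisfies $E''\preceq E$.

\step{Step 5. Shortening the list.}
We divide the admissible residuals into $e^{O(h\log2k)}$ classes, so that any $E,E'$ in one class satisfy
\begin{equation}\label{class}
K_{E'}(j)\le(1+c'\eps)K_E(j)\qquad(j\le J)
\end{equation}
with an absolute constant $c'$. The class of $E$ is given by the following record. Write $K=K_E$.

For $a=1,2,4,\dots,J/2$ record $\lfloor\log_{1+\eps}K(a)\rfloor$. Since $1/(9J)\le K(1)\le1$ and $K(a)\le K(2a)\le2K(a)$, there are $e^{O(\log h\log J)}\le e^{O(h\log2k)}$ possibilities. For each $a$ the record determines a number $u$ with $\eps K(a)/2\le u\le\eps K(a)$, and it determines $K(a)$ up to $O(u)$. It remains to determine $K(j)-K(a)$ up to $O(u)$ for $a\le j\le2a$. There are three ranges.

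If $a\le h$, record the integers $\lfloor\sigma_j(E)/u\rfloor$ for $a<j\le2a$. They are nonincreasing and lie in $[0,2h^2/a]$. The increments of $\lfloor(K(j)-K(a))/u\rfloor$ exceed them by $0$ or $1$; record these differences too. The number of possibilities is at most
$$2^a\binom{a+2h^2/a}{a}=e^{O(a\log(2h/a))}.$$
The product over the powers of two $a\le h$ is $e^{O(h)}$.

If $h<a<4kh$, interpolate $K$ linearly. The function $x\mapsto(K(a+ax)-K(a))/(2h^2u)$ on $[0,1]$ is of the kind in (B). Recording a ball that contains it gives the required accuracy, with $e^{O(h)}$ possibilities. There are $O(\log2k)$ such values of $a$.

If $a\ge4kh$, it suffices to determine the function $\alpha_E$ of Step 1 up to $O(u)$. Record $\lfloor\alpha_E(j)/u\rfloor$ at those $j\le2a$ where $\lfloor\beta(j)/u\rfloor$ jumps. Between jumps $\beta$, and hence $\alpha_E$, varies by less than $u$. At a jump of size $g\ge1$ the recorded integer increases by one of $0,\dots,g+1$, which gives at most $3^g$ choices. By (\ref{beta}), the jumps add up to at most $8kh^2/a$. The product over the powers of two $a\ge4kh$ is again $e^{O(h)}$.

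This proves the claim about classes. Now scan the outputs of Step 4, starting with $E_0$. Keep an output $E$ only if no residual $E'$ kept earlier satisfies (\ref{class}). At most one member of each class is kept, and for every residual $E$ some kept residual is $\preceq E$. By Step 1, the corresponding matrices $X$ form the required list.
\qed

The next theorem shows that the size in (a) is sharp in both parameters. Since a list has to be written down, it also shows that for fixed $k$ the exponent $1/\sqrt\eps$ in the cost is optimal up to logarithmic factors. We do not claim that the dependence of the cost on $k$ is optimal.

\begin{theo}\label{sharp}
There are absolute constants $c,\eps_0>0$ with the following property. For all $k\ge1$ and $0<\eps\le\eps_0$ there are real matrices $A,B,C$ for which every $\eps$-list has at least $(2k)^{c/\sqrt\eps}$ elements.
\end{theo}

\noindent\textbf{Proof of Theorem \ref{sharp}.}
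Let $h$ be a power of four and let $0<\theta\le1/20$; both will be chosen at the end. We construct $A,B,C$ and residuals $E_\tau$, $\tau\in\{0,1\}^\nu$, where $\nu=h(L+1)$ and $L+1\ge c_0\log2k$. The bits are written $\tau_{li}$, with $0\le l\le L$ and $1\le i\le h$. Call a maximal block of equal positive singular values a \emph{level}. The construction will have three properties, where $c_0,c_1,c_2>0$ are absolute constants.
\begin{itemize}
\item[(i)] The index ranges of the levels do not depend on $\tau$. A level of multiplicity $\mu$ is at distance at least $c_1/(h\sqrt\mu)$ from the other levels and from zero.
\item[(ii)] Each bit has its own level. The value of that level depends on this bit only, and changes by at least $c_1\theta/(h\sqrt\mu)$ when the bit is flipped.
\item[(iii)] $\|E_\tau\|_F^2\le c_2\nu$, and $\|E_\tau\|_F^2\le\|E\|_F^2+c_2\theta^2\nu/h^2$ for every residual $E$.
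\end{itemize}

\step{The case $k\le h^2$.}
Let $L=\lfloor\log_{16}k\rfloor$. Then $4^L$ divides $h$, and $k_0:=(L+1)4^L\le8^L\le k$. Put $d_l=4^{-l}/(2h)$ and $\zeta=\frac38\,4^{-L}$. Let $M$ be diagonal, with $4^l$ copies of each number
$$m_{l,i}=4^{-l}+id_l\qquad(0\le l\le L,\ 1\le i\le2h)$$
and $k-k_0$ copies of $\zeta$. Take
$$A=\begin{bmatrix}\sqrt\zeta\,I\\(M-\zeta I)^{1/2}\end{bmatrix},\qquad B=\begin{bmatrix}I\\0\end{bmatrix},\qquad C=I .$$
For every orthogonal projection $P$ of rank $k$, the matrix $X=\sqrt\zeta P$ is optimal in the Frobenius norm, and its residual satisfies $E^*E=M-\zeta P$.

We choose $P=P_\tau$ so that the positive eigenvalues of $M-\zeta P$ are
\begin{equation}\label{levels}
m_{l,2i-1}-\tfrac14(1+\tau_{li})d_l,\qquad m_{l,2i}-\tfrac14(2-\tau_{li})d_l,
\end{equation}
each with multiplicity $4^l$. Recall that if $a_1>b_1>a_2>\dots>a_g>b_g$, then $\diag(a_i)-yy^T$ has the eigenvalues $b_i$ when
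$$y_i^2=\prod_j(a_i-b_j)\Big/\prod_{j\ne i}(a_i-a_j)>0 .$$
Taking traces gives $y^Ty=\sum_i(a_i-b_i)$. Split each of the $4^l$ copies of $(m_{l,1},\dots,m_{l,2h})$ into $4^{L-l}$ groups of $h4^{l-L}$ consecutive pairs. In each group the numbers (\ref{levels}) strictly interlace the original ones, and the total decrease is $h4^{l-L}\cdot\frac34d_l=\zeta$. So the change is produced by subtracting $\zeta$ times a projection of rank one. There are $k_0$ groups in all. Let $P_\tau$ be the direct sum of these projections and $I_{k-k_0}$. The square roots of (\ref{levels}) have size of order $2^{-l}$. They have gaps at least of order $2^{-l}/h$, and move by order $2^{-l}/h$ when their bit is flipped. This gives (i)--(iii).

\step{The case $k>h^2$.}
Let $L=\lfloor\log_{65}\sqrt k\rfloor$. Let $E_\tau$ be the direct sum, over $l$ and $i$, of $64^l$ copies of
$$8^{-l}\Big(1+\frac i{2h}\Big)\begin{bmatrix}\theta\tau_{li}/h&1\\1&1\end{bmatrix}.$$
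Let $A$ be this matrix for $\tau=0$, and let $B=C$ be the projection onto the first coordinates of the blocks. There are at most $65^Lh\le k$ blocks, so every $E_\tau$ is a residual. Since $BAC=0$, the matrix $X=0$ is optimal in the Frobenius norm, and (iii) follows. The singular values of $\left[\begin{smallmatrix}z&1\\1&1\end{smallmatrix}\right]$ are within $|z|$ of $(\sqrt5\pm1)/2$. As $\theta\le1/20$, this gives (i). The larger one is convex in $z$, with derivative $2/(5+\sqrt5)>1/4$ at $z=0$. This gives (ii).

\step{Counting.}
The formula $\|Y\|_\tau=\max_jK_Y(j)/K_{E_\tau}(j)$ defines a unitarily invariant norm with $\|E_\tau\|_\tau=1$. So for each $\tau$ an $\eps$-list has a member whose residual $E$ satisfies $K_E(j)\le(1+\eps)K_{E_\tau}(j)$ for all $j$. Say that $E$ \emph{serves} $\tau$.

Let $E$ serve $\tau$. Put $a_j=(1+\eps)\sigma_j(E_\tau)+\sigma_j(E)$ and $w_j=\min_{\tau'}(\sigma_j(E_{\tau'})-\sigma_{j+1}(E_{\tau'}))$, so that $0\le w_j\le a_j-a_{j+1}$. Summation by parts and (iii) give
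\begin{align*}
\sum_jw_j\big|(1+\eps)K_{E_\tau}(j)-K_E(j)\big|
&\le\sum_j(a_j-a_{j+1})\big((1+\eps)K_{E_\tau}(j)-K_E(j)\big)\\
&=(1+\eps)^2\|E_\tau\|_F^2-\|E\|_F^2\le c_2\nu(3\eps+\theta^2/h^2).
\end{align*}
If $E$ also serves $\tau'$, then $\Delta(j)=|K_{E_\tau}(j)-K_{E_{\tau'}}(j)|$ therefore satisfies
$$\sum_jw_j\Delta(j)\le2c_2\nu(3\eps+\theta^2/h^2).$$
Take a bit in which $\tau$ and $\tau'$ differ, and let its level occupy the indices in $(a,a+\mu]$. By (ii), $\Delta(a)+\Delta(a+\mu)\ge c_1\theta\sqrt\mu/h$, where $\Delta(0)=0$. By (i), these two indices contribute at least $c_1^2\theta/h^2$ to the last sum. Each index is used at most twice. Hence the Hamming distance between $\tau$ and $\tau'$ is at most
$$4c_2c_1^{-2}\big(3\eps h^2/\theta+\theta\big)\nu .$$

Choose $\theta=\min\{1/20,\,c_1^2/(64c_2)\}$ and $\eps_0=\theta^2$, and let $h$ be the largest power of four with $\eps h^2\le\theta^2$. The distance is then at most $\nu/4$. By Hoeffding's inequality, a Hamming ball of radius $\nu/4$ has at most $2^\nu e^{-\nu/8}$ points. So the list has at least $e^{\nu/8}$ members. Finally, $\nu\ge c_0\theta\log(2k)/(4\sqrt\eps)$.
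\qed

\section{Examples}

Suppose first that $B$ and $C$ are square and invertible. By Mirsky's theorem, the single matrix $X_0=B^{-1}A_kC^{-1}$ is an $\eps$-list for every $\eps$. One non-square factor changes this completely. For $k=1$, the first construction in the proof of Theorem \ref{sharp} has $C=I$ and $A$ of size $4h\times2h$, with $h$ of order $1/\sqrt\eps$. Every $\eps$-list for it has at least $e^{h/8}$ members.

As a second example, take the nuclear norm, which is the Schatten $1$-norm, and fix $k$. For arbitrary $A,B,C$, Theorem \ref{main}(b) finds a matrix of rank at most $k$ whose error is within the factor $1+\eps$ of the global minimum. The cost is $e^{O(\log^3(1/\eps))}$ times a fixed polynomial in the dimensions. No spectral gap or condition number enters this bound.

Finally, consider the estimation of a random vector $\mathbf x\in\C^m$ by $X\mathbf y$, where $\mathbf y\in\C^q$ is observed, both vectors have finite second moments, and $\rank X\le k$. In \cite{FT} the criterion is the mean square error, which is the trace of
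$$\Sigma(X)=\mathbb E\big[(\mathbf x-X\mathbf y)(\mathbf x-X\mathbf y)^*\big].$$
Let $A$ and $C$ consist of the first $m$ and the last $q$ rows of the positive square root of the joint second moment matrix of $(\mathbf x,\mathbf y)$. Then $\Sigma(X)=(A-XC)(A-XC)^*$. If $\|\cdot\|$ is a unitarily invariant norm, then so is $E\mapsto\|EE^*\|^{1/2}$; see \cite{Bha}. Apply Theorem \ref{main}(a) with $B=I$ and accuracy $\eps/3$. It yields $(2k)^{O(1/\sqrt\eps)}$ filters of rank at most $k$, computed from the second moments alone. They include an exact minimizer of the mean square error. For every unitarily invariant norm, one of them minimizes $\|\Sigma(X)\|$ to within the factor $1+\eps$.

\end{document}
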